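# A Short Self-Contained Convergence Proof for Joint Sparse Constrained Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xiu, Pan, Yang, and Liu solve a penalized joint sparse constrained canonical correlation analysis (JSCCCA) model by alternating hard thresholding and manifold gradient steps. Their main theorem states that the iterates converge to a stationary point and that an $\epsilon$-stationary point is found in $O(1/\epsilon)$ iterations. We give a short proof of both assertions, including convergence of the whole sequence, for a feasible initial point, warm-started inner solvers, and the usual range of the Armijo constant. No lower restricted isometry bound is needed. The proof uses neither subdifferential calculus nor Kurdyka–Łojasiewicz theory: the one gradient inequality it needs is derived from Noether normalization by differentiating a determinant. An example shows that the convergence assertion is false if the inner solvers are replaced by arbitrary exact block minimizers.**

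***Index Terms*—Alternating minimization, canonical correlation analysis (CCA), convergence analysis, $\ell_{2,0}$-norm, Łojasiewicz inequality.**

## I. Introduction

Canonical correlation analysis (CCA) is a standard tool of data-driven fault detection. To control how many process variables it selects, Xiu *et al.* [1] bounded the number of nonzero rows of the canonical matrices. They solve a penalized form of the resulting JSCCCA model by an alternating minimization algorithm (AMA). Its subproblems are handled by improved iterative hard thresholding (IIHT) and manifold constrained gradient descent (MCGD). Their main theorem [1, Th. 8] asserts, under a restricted isometry condition, convergence to a stationary point together with an iteration bound. The argument given there concerns an accumulation point and does not show that there is only one.

The usual route to convergence of the whole sequence is the Kurdyka–Łojasiewicz (KL) framework [2], [3]. The closest complete analysis known to us is that of Yang [4], who applies it to hard thresholding and retraction steps in a matrix factorization model. This route requires limiting subgradients, a study of the set of accumulation points, and the KL theorem for nonsmooth semialgebraic functions.

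A more direct line begins with Absil *et al.* [5], whose summation argument we use. Schneider and Uschmajew [6] extended it to projected gradients on varieties, and Alcantara and Lee [7] used a gradient inequality separately on each support. We borrow both ideas. These works assume or quote the gradient inequality of Łojasiewicz [8], which is the hard step. Its known proofs use, for example, semianalytic geometry [8], resolution of singularities [9], or integral closure of ideals [10]. For isolated complex critical points, there is a proof by characteristic polynomials in the spirit of Płoski [11].

This article makes three contributions.

1) We obtain the iteration bound from two direct matrix estimates, without general retraction theory.
2) We prove the Łojasiewicz inequality for polynomials by a short determinant computation, which we have not seen elsewhere. Applied to a Lagrangian, it gives convergence of the whole sequence.
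3) We remove the lower isometry bound. The theorem holds for all data, under the initialization and line-search conventions of Section III-B.

Section II proves the gradient inequality. Section III specifies the model and the algorithm, and Section IV proves the theorem. Section V gives two examples that explain the conventions, and Section VI concludes.

## II. Notations and Preliminaries

This section fixes the notation and proves the only general inequality needed later.

### A. Notations

We write $\langle U,Z\rangle=\operatorname{Tr}(U^\top Z)$ and $\|Z\|^2=\langle Z,Z\rangle$. The set $\operatorname{supp}(Z)$ indexes the nonzero rows of $Z$, and $\|Z\|_{2,0}$ is its cardinality. The symbol $\Pi_{\mathcal S}(Z)$ denotes any nearest point to $Z$ in $\mathcal S$. For $1\le m\le N$, let $\mathcal M=\{C\in\mathbb R^{N\times m}: C^\top C=I\}$. Its tangent space at $C$ is $\{V: C^\top V+V^\top C=0\}$, and the orthogonal projection onto this space is

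$$P_C(U)=U-\tfrac12\,C\,(C^\top U+U^\top C).$$

Note that $P_C(C)=0$.

### B. Preliminaries

*Definition 1:* A matrix $Z$ has the scalable restricted isometry property (SRIP) with positive constants $c_{2s},C_{2s}$ if $c_{2s}\|u\|^2\le\|Zu\|^2\le C_{2s}\|u\|^2$ for all vectors $u$ with at most $2s$ nonzero entries.

We use only the upper constant, which exists for every matrix. Summing over columns gives $\|ZU\|^2\le C_{2s}\|U\|^2$ whenever $\|U\|_{2,0}\le 2s$.

Besides linear algebra, we quote two textbook facts.

1) *Noether normalization* [12, Th. 13.3]: every nonzero finitely generated commutative $\mathbb R$-algebra $R$ contains algebraically independent elements $z_1,\dots,z_r$ such that $R$ is a finitely generated module over $\mathbb R[z_1,\dots,z_r]$.
2) A finitely generated torsion-free module over a principal ideal domain has a basis.

*Lemma 2 (Łojasiewicz inequality):* Let $f$ be a real polynomial in $n\ge1$ variables, and let $\mathcal U\subset\mathbb R^n$ be bounded. There is $\theta\in(0,1)$ such that $|f(x)|^\theta\le\|\nabla f(x)\|$ for all $x\in\mathcal U$ with $|f(x)|$ sufficiently small.

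*Proof:* Assume $f\neq0$. Put $y_i=\partial_if/f$, and let $R=\mathbb R[x_1,\dots,x_n,y_1,\dots,y_n]$, a subring of the field $\mathbb R(x)$. We first show that $1/f\in R$.

Choose $z=(z_1,\dots,z_r)$ by Noether normalization. Here $r\ge1$, since $R$ is infinite-dimensional over $\mathbb R$. The span of $R$ over the field $\mathbb R(z)$ is finite-dimensional, and multiplication by $f$ is an injective linear map on it. Let $\chi$ be the characteristic polynomial of this map and $\nu\ne0$ its determinant.

Fix $j$, and let a prime denote $\partial/\partial z_j$. Let $\mathcal O_j$ be the principal ideal domain of polynomials in $z_j$ whose coefficients are rational functions of the other $z_i$. The $\mathcal O_j$-span of $R$ is finitely generated and torsion-free. It therefore has a basis, which is also a basis of the $\mathbb R(z)$-span. In this basis, multiplication by any $g\in R$ has a matrix $[g]$ with entries in $\mathcal O_j$, and these matrices commute. Jacobi's formula for the derivative of a determinant gives

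$$\frac{\nu'}{\nu}=\operatorname{Tr}\big([f]^{-1}[f]'\big)=\sum_i\operatorname{Tr}\big([f]^{-1}[\partial_if]\,[x_i]'\big)=\sum_i\operatorname{Tr}\big([y_i]\,[x_i]'\big)\in\mathcal O_j.$$

For the second equality, apply the product rule to each monomial of $[f]=f([x_1],\dots,[x_n])$ and cycle the differentiated factor to the end of the trace; the other factors commute. Thus $\nu$ divides $\nu'$ in $\mathcal O_j$, and comparing degrees gives $\nu'=0$.

Since $j$ was arbitrary, $\nu$ is a nonzero real number. The coefficients of $\chi$ lie in every $\mathcal O_j$, so their reduced denominators involve no $z_j$. Hence they lie in $\mathbb R[z]\subset R$. The Cayley–Hamilton identity $\chi(f)=0$, whose constant term is $\pm\nu$, now gives $\nu\in fR$. Therefore $1/f\in R$.

In other words, $1/f$ is a polynomial in $x$ and $\nabla f/f$. So there are $\kappa,\ell\ge1$ such that

$$1/|f|\le\kappa\max\{1,\|\nabla f\|/|f|\}^{\ell}$$

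at all points of $\mathcal U$ where $f\ne0$. If $0<|f|<\kappa^{-2}$, the maximum is at least $|f|^{-1/(2\ell)}>1$. This proves the lemma with $\theta=1-1/(2\ell)$. ∎

## III. Joint Sparse Constrained CCA

This section recalls the problem and the iteration to which the theorem refers.

### A. Model Construction

Let $X\in\mathbb R^{N\times p}$, $Y\in\mathbb R^{N\times q}$, and $\beta>0$, and write $W=(A,B,C,D)$. The penalized model [1, eq. (4)] is

$$\min_{W\in\Omega}\ F(W)=-\frac1N\langle C,D\rangle+\frac\beta2\|XA-C\|^2+\frac\beta2\|YB-D\|^2. \tag{1}$$

Here $\Omega=\mathcal S_1\times\mathcal S_2\times\mathcal M\times\mathcal M$, with

$$\mathcal S_1=\{A\in\mathbb R^{p\times m}:\|A\|_{2,0}\le s_1\},\qquad \mathcal S_2=\{B\in\mathbb R^{q\times m}:\|B\|_{2,0}\le s_2\}.$$

Put $t=1/(\beta N)$ and fix an initial point $W^0\in\Omega$. Since $|\langle C,D\rangle|\le m$, we have $F\ge-m/N$ on $\Omega$. For the same reason, every $W\in\Omega$ with $F(W)\le F(W^0)$ satisfies

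$$\max\{\|XA\|,\|YB\|\}+t\sqrt m\ \le\ \mu:=(1+t)\sqrt m+\sqrt{2(F(W^0)+m/N)/\beta}. \tag{2}$$

### B. Optimization Algorithm

Fix $\eta\in(0,1)$. The two kinds of inner step are those of [1, Algs. 2 and 3].

1) *IIHT step for $A$.* Let $G(A)=\frac12\|XA-C\|^2$, and let $L=C_{2s_1}$ be an upper isometry constant of $X$. The parameters are $\sigma>0$ and $\alpha_0\in(0,1/L)$. Set $A^+=\Pi_{\mathcal S_1}(A-\alpha\nabla G(A))$, where $\alpha$ is the first of $\alpha_0,\alpha_0\eta,\alpha_0\eta^2,\dots$ for which

$$G(A)-G(A^+)\ge\tfrac\sigma2\|A^+-A\|^2. \tag{3}$$

2) *MCGD step for $C$.* As a function of $C$, the objective equals $H(C)=\frac\beta2\|C-M\|^2$ up to a constant, where $M=XA+tD$. The tangent vector that minimizes $H(C+V)$ is therefore $V=P_C(M)$. The parameters are $\gamma_1>0$ and $\delta\in(0,\beta)$. Set $C^+=(C+\gamma V)(I+\gamma^2V^\top V)^{-1/2}\in\mathcal M$, where $\gamma$ is the first of $\gamma_1,\gamma_1\eta,\gamma_1\eta^2,\dots$ for which

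$$H(C)-H(C^+)\ge\delta\gamma\|V\|^2. \tag{4}$$

The steps for $B$ and $D$ are obtained by exchanging $(X,A,C,s_1)$ with $(Y,B,D,s_2)$. They may have their own parameters.

> **Algorithm 1** AMA for (1)
>
> **Input:** $W^0\in\Omega$ and an inner tolerance $\tau>0$ (equal to $10^{-3}$ in [1]).
>
> **For** $k=0,1,\dots$, obtain $W^{k+1}$ from $W^k$ by updating $A,B,C,D$ in this order. Each update starts from the current value of its block and takes a finite, positive number of inner steps $Z\mapsto Z^+$. It ends no later than the first step with $\|Z^+-Z\|\le\tau\|Z\|$.

This covers a single step per block as well as inner loops run to their stopping test. No uniform bound on the number of inner steps is assumed. Three conventions deserve comment.

- The block updates are written as minimizations in [1], but are computed and analyzed there through the inner steps above. With arbitrary exact minimizers, convergence is false (Section V-A).
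- The inner solvers are warm-started, as they are in the descent inequalities of the proof of [1, Th. 8]. The printed initial value $C=0$ does not lie on $\mathcal M$.
- The Armijo requirement $\delta<\beta$ is not stated in [1]. Without it, the MCGD step need not exist (Section V-B).

The outer stopping test is omitted so that the sequence is infinite. We return to it after Theorem 7.

## IV. Convergence Analysis

This section recalls the two notions of stationarity, estimates each inner step, and proves the theorem.

### A. Optimality Condition

Let $g_A(W)$ be $\partial_AF=\beta X^\top(XA-C)$ with the rows outside $\operatorname{supp}(A)$ set to zero, and define $g_B(W)$ likewise. Put

$$V_C(W)=P_C(XA+tD),\qquad V_D(W)=P_D(YB+tC).$$

Since $\partial_CF=\beta(C-XA-tD)$, we have $P_C(\partial_CF)=-\beta V_C$, and similarly for $D$. (We retain the factor $1/N$ of (1), which is missing from the gradient displayed in [1].) The next two definitions are [1, Defs. 4 and 5].

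*Definition 3:* A point $W\in\Omega$ is *stationary* if $\operatorname{grad}F(W):=(g_A,\,g_B,\,-\beta V_C,\,-\beta V_D)$ vanishes.

*Definition 4:* The iterate $W^k$ is *$\epsilon$-stationary* if

$$\rho_k^2:=\|g_A(W^k)\|^2+\|g_B(W^k)\|^2+\|V_C^k\|^2+\|V_D^k\|^2\le\epsilon,$$

where $V_C^k=P_{C^k}(XA^{k+1}+tD^k)$ and $V_D^k=P_{D^k}(YB^{k+1}+tC^{k+1})$ are the MCGD directions computed at $C^k$ and $D^k$.

### B. Theoretical Guarantee

Write $W^+$ for the result of one inner step from $W$. The first estimate is the usual projection argument for hard thresholding (cf. [1], [13]), with a gradient step on the current support as the comparison point.

*Lemma 5:* For $W\in\Omega$, the IIHT line search terminates, and

$$F(W)-F(W^+)\ge c_A\max\{\|g_A(W)\|^2,\ \|A^+-A\|^2\},$$

where $c_A=\min\{\underline\alpha/(2\beta),\ \beta\sigma/2\}$ and $\underline\alpha=\min\{\alpha_0,\ \eta/(L+\sigma)\}$.

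*Proof:* For a trial value $\alpha$, put $\Delta=A^+-A$, $\Gamma=\nabla G(A)$, and $g=g_A(W)/\beta$. The point $A-\alpha g$ lies in $\mathcal S_1$, so

$$\|\Delta+\alpha\Gamma\|^2\le\alpha^2\|\Gamma-g\|^2=\alpha^2\|\Gamma\|^2-\alpha^2\|g\|^2.$$

Expanding the left side and using $\|\Delta\|_{2,0}\le2s_1$, we get

$$G(A)-G(A^+)=-\langle\Gamma,\Delta\rangle-\frac12\|X\Delta\|^2\ge\frac\alpha2\|g\|^2+\frac12\Big(\frac1\alpha-L\Big)\|\Delta\|^2.$$

Thus (3) holds once $\alpha\le1/(L+\sigma)$, and the accepted value satisfies $\underline\alpha\le\alpha<1/L$. The decrease of $F$ is $\beta$ times that of $G$, so the last display and (3) give the two bounds. ∎

The second estimate replaces the general retraction bounds of [14] by a direct computation.

*Lemma 6:* For $W\in\Omega$ with $F(W)\le F(W^0)$, the MCGD line search terminates, and

$$F(W)-F(W^+)\ge c_C\max\{\|V_C(W)\|^2,\ \|C^+-C\|^2\},$$

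where $c_C=\min\{\delta\underline\gamma,\ \delta/(4\gamma_1)\}$ and $\underline\gamma=\min\{\gamma_1,\ 2\eta(\beta-\delta)/(\beta\mu)\}$.

*Proof:* For a trial value $\gamma$, put

$$E=C+\gamma V-C^+=C^+\big[(I+\gamma^2V^\top V)^{1/2}-I\big].$$

Apply $0\le\sqrt{1+u^2}-1\le\min\{u,u^2/2\}$ to the singular values $u$ of $\gamma V$. This gives $\|E\|\le\min\{\gamma\|V\|,\gamma^2\|V\|^2/2\}$. Moreover, $\|C^+\|=\|C\|$, $\langle M,V\rangle=\|V\|^2$, and $\|M\|\le\mu$ by (2). Hence

$$H(C)-H(C^+)=\beta\gamma\|V\|^2-\beta\langle M,E\rangle\ge\beta\gamma\,(1-\mu\gamma/2)\,\|V\|^2. \tag{5}$$

Thus (4) holds once $\gamma\le2(\beta-\delta)/(\beta\mu)$, and the accepted value satisfies $\underline\gamma\le\gamma\le\gamma_1$. Both bounds follow from (4) and $\|C^+-C\|\le2\gamma\|V\|$. ∎

The same lemmas give constants $c_B$ and $c_D$ for the other two blocks. Let $c=\min\{c_A,c_B,c_C,c_D\}>0$.

*Theorem 7:* Let $X$ and $Y$ be arbitrary, and let $\{W^k\}$ be generated by Algorithm 1 from $W^0\in\Omega$, with parameters as in Section III-B. Let $F^*$ be a lower bound of $F$ on $\Omega$.

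1) For every $\epsilon>0$, an $\epsilon$-stationary point is found within
$$K=\Big\lfloor\frac{F(W^0)-F^*}{c\,\epsilon}\Big\rfloor+1$$
iterations.
2) The sum $\sum_k\|W^{k+1}-W^k\|$ is finite, and the whole sequence converges to a stationary point of (1).

*Proof:* By induction, the two lemmas apply to every inner step, and $F$ never increases. Put $d_k=F(W^k)-F(W^{k+1})\ge0$.

*Step 1: Iteration bound.* Since $g_B$ does not depend on $A$, the first steps of the four inner loops give

$$d_k\ge c\rho_k^2. \tag{6}$$

As $\sum_kd_k\le F(W^0)-F^*<Kc\epsilon$, some $k<K$ has $d_k<c\epsilon$. This proves 1). It also follows that $d_k\to0$.

*Step 2: Displacement and gradient.* Let $Z_0,\dots,Z_l$ be an inner loop of iteration $k$. Each of its steps has length at most $h=\sqrt{d_k/c}$. If $l\ge2$, the stopping test failed for the steps leaving $Z_0$ and $Z_{l-2}$, so both matrices have norm at most $h/\tau$. Therefore

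$$\|Z_l-Z_0\|\le\|Z_0\|+\|Z_{l-2}\|+2h\le(2+2/\tau)h.$$

The final bound also holds for $l=1$. Next, $V_C^k$ and $V_D^k$ differ from $V_C(W^k)$ and $V_D(W^k)$ by at most a constant times $\|W^{k+1}-W^k\|$, because they use the same projections $P_{C^k}$ and $P_{D^k}$. With (6), this gives a constant $\lambda$, independent of $k$, such that

$$\|W^{k+1}-W^k\|\le\lambda\sqrt{d_k},\qquad\|\operatorname{grad}F(W^k)\|\le\lambda\sqrt{d_k}. \tag{7}$$

*Step 3: Finite length.* Let $F_\infty=\lim_kF(W^k)$ and $e_k=F(W^k)-F_\infty$. We pass to a Lagrangian, a device also used in [15]. For each pair $J=(J_1,J_2)$ of sets of row indices, define the polynomial

$$f_J=F(A,B,C,D)-F_\infty-\tfrac12\langle\Lambda_1,C^\top C-I\rangle-\tfrac12\langle\Lambda_2,D^\top D-I\rangle.$$

Its variables are the rows of $A$ in $J_1$, the rows of $B$ in $J_2$, and all entries of $C$, $D$, and $\Lambda_1,\Lambda_2\in\mathbb R^{m\times m}$. The other rows of $A$ and $B$ are fixed at zero.

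Take $J=(\operatorname{supp}A^k,\operatorname{supp}B^k)$, and evaluate at $W^k$ with $\Lambda_1=C^\top\partial_CF$ and $\Lambda_2=D^\top\partial_DF$. There, $\partial_Cf_J=P_C(\partial_CF)$ and $\partial_Df_J=P_D(\partial_DF)$, while the derivatives in $\Lambda_1,\Lambda_2$ vanish. Hence

$$f_J=e_k,\qquad\|\nabla f_J\|=\|\operatorname{grad}F(W^k)\|. \tag{8}$$

Both $f_J$ and $\nabla f_J$ depend on $A,B$ only through $XA,YB$. So (8) persists if, in the evaluation point, we replace $A^k$ by the least-norm solution of $XA=XA^k$ supported in $J_1$, and likewise for $B^k$. For each $J$, these solutions are linear in $XA^k$ and $YB^k$, so the evaluation points are now bounded by (2).

There are finitely many $J$, and $e_k\to0$. Taking the largest exponent supplied by Lemma 2, we obtain $\theta\in(0,1)$ with $e_k^\theta\le\|\operatorname{grad}F(W^k)\|$ for all large $k$. If $e_k=0$ for some $k$, the sequence is constant from then on by (7). Otherwise, multiplying the two bounds in (7) gives, for large $k$,

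$$\|W^{k+1}-W^k\|\le\lambda^2\,\frac{e_k-e_{k+1}}{e_k^\theta}\le\lambda^2\int_{e_{k+1}}^{e_k}u^{-\theta}\,du.$$

The right side is summable because $\theta<1$. Thus $W^k$ converges to a point $W^*$ of the closed set $\Omega$.

*Step 4: Stationarity.* By (7), $\operatorname{grad}F(W^k)\to0$. Continuity gives $V_C(W^*)=V_D(W^*)=0$. A row that is nonzero in $A^*$ is nonzero in $A^k$ for all large $k$, so the same row of $\partial_AF(W^*)$ vanishes. Hence $g_A(W^*)=0$, and likewise $g_B(W^*)=0$. ∎

The bound in [1, Th. 8] has $\bar\sigma_1+\bar\sigma_2+2\bar\beta$ in place of $c$, with unspecified constants. It is obtained by taking $\bar\sigma_1=\bar\sigma_2=\bar\beta=c/4$. If the outer stopping test of [1] is used in the form $d_k\le c\epsilon$, Step 1 shows that it is met within $K$ iterations and certifies that $W^k$ is $\epsilon$-stationary.

The lower SRIP constants were never used. Theorem 7 therefore also covers the simulated data of [1, Sec. V-A], which have rank one and admit no positive lower constant.

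## V. Examples

This section justifies two of the conventions in Section III-B.

### A. Exact Block Minimization

Exact block methods can cycle [16], including under orthogonality constraints [17]. This happens for (1) even under SRIP. Take $N=2$, $m=s_1=s_2=1$, and $\beta=5/6$, so that $t=3/5$. Let

$$X=\frac15\begin{pmatrix}4&4\\3&-3\end{pmatrix},\qquad Y=\begin{pmatrix}1\\0\end{pmatrix}.$$

Both matrices have full column rank and so satisfy SRIP. Define $W_\pm=(A_\pm,B,C,D_\pm)$ by

$$A_+=\begin{pmatrix}4/5\\0\end{pmatrix},\quad A_-=\begin{pmatrix}0\\4/5\end{pmatrix},\quad B=-\frac35,\quad C=\begin{pmatrix}1\\0\end{pmatrix},\quad D_\pm=\begin{pmatrix}-3/5\\ \pm4/5\end{pmatrix}.$$

Starting from $W_+$, minimize exactly over each block in turn.

1) Both columns of $X$ are unit vectors having inner product $4/5$ with $C$, so $A_-$ is a minimizer.
2) Since $Y^\top D_+=-3/5$, the block $B$ is unchanged.
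3) Since $XA_-+tD_+=(7/25,0)^\top$, the block $C$ is unchanged.
4) Since $YB+tC=0$, every unit vector is a minimizer, including $D_-$.

Thus $W_+$ can be followed by $W_-$ and, by symmetry, $W_-$ by $W_+$. Neither point is stationary, because $V_C(W_\pm)=(0,\pm24/25)^\top$.

Part 1) of Theorem 7 does remain true for exact minimization. An exact minimizer decreases $F$ at least as much as one inner step, so (6) still holds.

### B. Line-Search Parameter

Let $m=1$, $\langle M,C\rangle\ge0$, and $V\ne0$. Then $E$ in Lemma 6 is a positive multiple of $C+\gamma V$, so $\langle M,E\rangle>0$. By the equality in (5), $H(C)-H(C^+)<\beta\gamma\|V\|^2$ for every $\gamma>0$. If $\delta\ge\beta$, test (4) therefore rejects every step size.

## VI. Conclusion

For the warm-started JSCCCA algorithm with a feasible initial point and $0<\delta<\beta$, we have proved convergence of the whole sequence to a stationary point and the iteration bound of [1], with no condition on the data. Two one-step estimates give the bound. Convergence then follows from the fact that $1/f$ is a polynomial in $x$ and $\nabla f/f$. The proof does not identify the best exponent $\theta$ for (1), and finding it would quantify how fast the iterates approach their limit.

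## References

[1] X. Xiu, L. Pan, Y. Yang, and W. Liu, "Efficient and fast joint sparse constrained canonical correlation analysis for fault detection," *IEEE Trans. Neural Netw. Learn. Syst.*, 2022, doi: 10.1109/TNNLS.2022.3201881.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[3] J. Bolte, S. Sabach, and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, vol. 146, pp. 459–494, 2014.

[4] W. Yang, "Graph-regularized cardinality-constrained orthogonal semi-NMF for clustering via hard thresholding and retraction," 2026, *arXiv:2612.03995*.

[5] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

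[6] R. Schneider and A. Uschmajew, "Convergence results for projected line-search methods on varieties of low-rank matrices via Łojasiewicz inequality," *SIAM J. Optim.*, vol. 25, no. 1, pp. 622–646, 2015.

[7] J. H. Alcantara and C.-P. Lee, "Accelerated projected gradient algorithms for sparsity constrained optimization problems," in *Proc. Adv. Neural Inf. Process. Syst.*, 2022, *arXiv:2211.02271*.

[8] S. Łojasiewicz, *Ensembles Semi-Analytiques*. Bures-sur-Yvette, France: IHES, 1965.

[9] P. M. N. Feehan, "Resolution of singularities and geometric proofs of the Łojasiewicz inequalities," *Geom. Topol.*, vol. 23, no. 7, 2019, *arXiv:1708.09775*.

[10] M. Lejeune-Jalabert and B. Teissier, "Clôture intégrale des idéaux et équisingularité," with an appendix by J.-J. Risler, *Ann. Fac. Sci. Toulouse Math.*, vol. 17, no. 4, pp. 781–859, 2008.

[11] M. P. Denkowski, "The complex gradient inequality with parameter," 2014, *arXiv:1403.7444*.

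[12] D. Eisenbud, *Commutative Algebra With a View Toward Algebraic Geometry*. New York, NY, USA: Springer, 1995.

[13] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, no. 3, pp. 265–274, 2009.

[14] N. Boumal, P.-A. Absil, and C. Cartis, "Global rates of convergence for nonconvex optimization on manifolds," *IMA J. Numer. Anal.*, vol. 39, no. 1, pp. 1–33, 2019.

[15] S. Hu and K. Ye, "Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations," *Math. Program.*, vol. 199, pp. 1305–1364, 2023.

[16] M. J. D. Powell, "On search directions for minimization algorithms," *Math. Program.*, vol. 4, pp. 193–201, 1973.

[17] J.-H. Won, H. Zhou, and K. Lange, "Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality," 2018, *arXiv:1811.03521*.
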